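# Instrument Space Selection for Kernel Maximum Moment Restriction without Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Muandet, Schölkopf and Imaizumi proposed to run kernel maximum moment restriction with the least complex instrument space that identifies the parameter. Their consistency theory rests on a rank test, which does not decide identification in nonlinear models. We determine when this space can be selected consistently. A single procedure is strongly consistent for every quasianalytic model, with no rank condition and with candidates that may have any number of roots. In every non-quasianalytic Denjoy–Carleman class there is a model for which no procedure is consistent. For sigmoid networks the boundary is set by the tails of the input: if its $L^r$ norms are $O((\log r)^\gamma)$, consistent selection is always possible exactly when $\gamma\le1$. In particular, sub-Gaussian tails do not suffice. For bounded inputs and a piecewise analytic activation, it is always possible exactly when the activation is analytic.

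## 1 Introduction

A conditional moment restriction (CMR) is usually estimated through unconditional moments, and this step can destroy identification [7]. In kernel maximum moment restriction (KMMR) [16], the moments are indexed by a reproducing kernel Hilbert space (RKHS) of instruments. Zhang, Muandet, Schölkopf and Imaizumi [22] proposed to choose the *least identifiable instrument space* (LIIS), which is the candidate of smallest effective dimension among those that identify the parameter. Their main result is the consistency of a two-step selection procedure [22, Theorems 3 and 5, Remark 2]. It screens candidates with an identification test criterion (ITC) and ranks the survivors with a kernel effective information criterion (KEIC).

The ITC tests whether a Jacobian has full rank. As noted in [22], this gives only local identification in a nonlinear model. The proof of their Theorem 3 obtains uniqueness of the root from the hypothesis that the kernel risk is consistent with the CMR. Without that hypothesis, the procedure can converge to a space that does not identify the parameter (Section 6.1). Full rank is also not necessary for identification. For neural networks, [22] uses a ratio of the two criteria, for which no consistency result is given.

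**Contributions.** We replace the rank by the diameter of the set of approximate roots and prove the following.

1. Under Lipschitz and moment conditions alone, every non-identifying candidate is eventually rejected, almost surely. The estimator after selection has a finite-sample error bound (Theorem 1).
2. The resulting procedure is strongly consistent under a condition on the LIIS alone (Theorem 2). On σ-compact classes of laws, this condition is necessary for *any* procedure to be consistent (Theorem 3).
3. The main result is that the condition holds, with one default tuning, in the full-rank case and in all quasianalytic models. Quasianalyticity is the exact boundary among Denjoy–Carleman classes (Theorem 4).
4. For neural networks we find the exact boundary in terms of input tails and of the activation (Theorems 5 and 6).

## 2 Preliminaries

### 2.1 Conditional moment restriction (CMR)

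We observe i.i.d. copies $(x_i,z_i)$ of $(X,Z)\sim P$. The parameter space $\Theta\subset\mathbb R^q$ is a compact box, whose sides may be single points. For a real residual $\varphi_\theta$, the CMR is
$$\mathbb E[\varphi_{\theta_0}(X)\mid Z]=0\quad\text{a.s.}$$
In instrumental variable (IV) regression, $X=(\tilde X,Y)$ and $\varphi_\theta(X)=Y-f(\tilde X;\theta)$.

### 2.2 Kernel maximum moment restriction (KMMR)

The candidates are separable RKHSs $\mathcal H_1,\dots,\mathcal H_M$ with measurable kernels $k_j$. Put
$$m_j(\theta)=\mathbb E[\varphi_\theta(X)k_j(Z,\cdot)],\qquad \hat m_j(\theta)=\frac1n\sum_{i=1}^n\varphi_\theta(x_i)k_j(z_i,\cdot).$$
The KMMR risk is $R_j=\|m_j\|^2$, and its empirical version is $\hat R_j=\|\hat m_j\|^2$. The following primitive condition takes the place of the uniform convergence hypothesis in [22].

**Assumption 1 (Moments).** There is a measurable $L$ with $|\varphi_\theta(x)|\le L(x)$ and $|\varphi_\theta(x)-\varphi_{\theta'}(x)|\le L(x)|\theta-\theta'|$ on $\Theta$. For each $j$,
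$$b_j^2:=\mathbb E[L(X)^2k_j(Z,Z)]<\infty,\qquad 0<\mathbb E\,k_j(Z,Z)<\infty.$$

### 2.3 Denjoy–Carleman classes

A *weight* is a sequence $W=(W_r)_{r\ge0}$ with $W_0=1$ whose ratios $w_r=W_r/W_{r-1}$ satisfy $1\le w_1\le w_2\le\cdots$. It is *quasianalytic* if
$$\sum_{r\ge1}\frac1{r\,W_r^{1/r}}=\infty.\tag{1}$$

The model is *$W$-smooth under $P$* if $\theta\mapsto\varphi_\theta(x)$ is $C^\infty$ on an open box $U\supset\Theta$ and there are constants $C,h$ such that
$$\mathbb E\Big[\sup_{\theta\in U}|\partial_\theta^\alpha\varphi_\theta(X)|\sqrt{k_j(Z,Z)}\Big]\le Ch^{|\alpha|}|\alpha|!\,W_{|\alpha|}\quad\text{for all }\alpha,j.\tag{2}$$
The weight $W\equiv1$ corresponds to analytic models. The weight with $w_r=\log^\gamma(e+r)$, $\gamma\ge0$, is quasianalytic exactly when $\gamma\le1$.

## 3 Least identifiable instrument space (LIIS)

Identification is measured in a known continuous pseudometric $d$ on $\Theta$. The Euclidean distance gives the notion used in [22]. For a network, whose weights are usually not identified, one can take
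$$d(\theta,\theta')=\|f(\cdot;\theta)-f(\cdot;\theta')\|_{L^2(\pi)}$$
for a compactly supported reference distribution $\pi$. We call $d$ *analytic* if $d^2$ extends real-analytically to a neighbourhood of $\Theta^2$. The Euclidean distance is analytic, and so is the second example when $f$ is jointly analytic.

Write
$$S_j(t)=\{\theta\in\Theta:R_j(\theta)\le t^2\},\qquad D_j(t)=\operatorname{diam}_dS_j(t).$$
The space $\mathcal H_j$ is *identifiable* if $S_j(0)\ne\emptyset$ and $D_j(0)=0$. Its complexity is the effective dimension of [22],
$$E_j=\frac{\operatorname{Tr}\Sigma_j}{\|\Sigma_j\|_{\rm HS}},\qquad \Sigma_j=\mathbb E[k_j(Z,\cdot)\otimes k_j(Z,\cdot)].$$

**Assumption 2 (Identifiability).** At least one candidate is identifiable.

**Definition 1 (LIIS [22]).** An LIIS is an identifiable candidate with the smallest $E_j$. We allow ties.

By compactness, $D_j(t)\to0$ as $t\downarrow0$ for every identifiable space. Consistent selection depends on whether the speed of this convergence can be bounded in advance.

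**Definition 2 (Gauge).** A gauge is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. A space is *$\omega$-identifiable* if it is identifiable and $D_j(t)\le\omega(t)$ for all sufficiently small $t>0$. How small may depend on $P$. The *default gauge* is $\omega_0(t)=1/\log(e+1/t)$.

A *selector* is any sequence of measurable, possibly randomized, rules that choose a candidate from the sample. It is *consistent* if it returns an LIIS with probability tending to one. It is *strongly consistent* if, almost surely, it does so for all large $n$. Our impossibility results take the following form.

**Definition 3 (Hard family).** Fix an IV regression model with $\Theta=[-1,1]$, Euclidean $d$, scalar $Z$ and the two candidates
$$k_1(z,z')=zz',\qquad k_2(z,z')=e^{-(z-z')^2/2}.\tag{3}$$
A family of laws is *hard* if both of the following hold.

- Each member satisfies Assumptions 1 and 2 and has a unique LIIS. Its CMR has the unique solution $\theta_0=0$, and $R_2(\theta)\ge c\theta^2$ for some $c>0$.
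- For every selector, some member has $\limsup_n\Pr(\text{the selected space is not the LIIS})\ge1/2$.

Tossing a coin attains the bound $1/2$.

## 4 A selection criterion without rank conditions

The procedure screens the candidates with Criterion 1 and returns the accepted candidate that minimizes Criterion 2. Ties are broken by index, and $\mathcal H_1$ is returned if nothing is accepted. Its inputs are a gauge $\omega$ and positive tolerances $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/2}\log n$ for large $n$. All proofs are in the appendices.

### 4.1 Criterion 1: global identification criterion (GIC)

Let $\hat S_j=\{\theta\in\Theta:\hat R_j(\theta)\le\epsilon_n^2\}$ and
$$\mathrm{GIC}(\mathcal H_j)=\frac{\operatorname{diam}_d\hat S_j}{\omega(2\epsilon_n)},$$
with value $\infty$ if $\hat S_j$ is empty. A candidate is accepted if its GIC is at most $1$.

**Theorem 1 (Consistency of GIC).** *Suppose Assumption 1 holds.*

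*(a) Almost surely, for all large $n$, every non-identifiable candidate is rejected and every $\omega$-identifiable candidate is accepted.*

*(b) There is a constant $C_\Theta$, depending only on $\Theta$, such that the following holds for every $n$ with probability at least $1-C_\Theta^2\sum_jb_j^2/(n\epsilon_n^2)$. For every accepted $\mathcal H_j$, every minimizer $\hat\theta_j$ of $\hat R_j$ and every solution $\theta_0$ of the CMR,*
$$d(\hat\theta_j,\theta_0)\le\omega(2\epsilon_n).$$

### 4.2 Criterion 2: effective dimension

We use the estimator $\hat E_j=\operatorname{Tr}(K_j)/\operatorname{Tr}(K_j^2)^{1/2}$ of [22], where $K_j$ is the Gram matrix, and set $\hat E_j=\infty$ if $K_j=0$. The risk term of the KEIC is not needed, because the GIC already removes candidates without a root.

**Theorem 2 (Consistency of the two-step procedure).** *Suppose Assumptions 1 and 2 hold and some LIIS is $\omega$-identifiable. Then the procedure is strongly consistent. If also each $k_j(Z,Z)$ is bounded and $L(X)\sqrt{k_j(Z,Z)}\le B$ a.s., then its error probability is at most $\exp(-n\epsilon_n^2/(9B^2))$ for all large $n$.*

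Given any $1\le a_n=o(n)$, the choice $\epsilon_n=(a_n/n)^{1/4}$ therefore makes the error at most $e^{-a_n}$ for large $n$ in the bounded case. Proposition 1(b) below shows that $o(n)$ cannot be replaced by a multiple of $n$.

The gauge condition is also necessary.

**Theorem 3 (Exact condition).** *Fix the model and the candidates. Let $\mathcal P$ be a countable union of sets of laws that are compact in total variation. Suppose each $P\in\mathcal P$ satisfies Assumptions 1 and 2, with the same $L$, and has a unique LIIS. The following are equivalent.*

1. *Some selector is consistent at every $P\in\mathcal P$.*
2. *There is one gauge $\omega$ such that the LIIS is $\omega$-identifiable at every $P\in\mathcal P$.*
3. *For some gauge, the two-step procedure is strongly consistent at every $P\in\mathcal P$.*

### 4.3 The quasianalytic boundary

The main theorem needs no compactness of the class of laws.

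**Theorem 4 (Main theorem).**

*(a) Under Assumptions 1 and 2, the procedure with the default gauge is strongly consistent in each of the following cases.*

- ***Full rank.** The distance $d$ is Euclidean, and for some LIIS the map $m_j$ is differentiable at its root with $F_j=(Dm_j)^*Dm_j$ nonsingular there.*
- ***Quasianalytic.** The distance $d$ is analytic, and the model is $W$-smooth under $P$ for some quasianalytic weight $W$.*

*(b) For every weight $W$ that is not quasianalytic, there are an IV regression model and a hard family such that the model is $W$-smooth under every member.*

The matrix $F_j$ is the one tested by the ITC, so the first case is the regime addressed in [22]. In the second case the Jacobians may have any rank, and candidates may have no root, several roots or a continuum of roots. The procedure uses neither $W$ nor the constants in (2).

## 5 Related work

Consistent moment selection by information criteria was developed by Andrews [1] and Hall et al. [11]. The LIIS and the two-step design are due to [22]. Rank inference has since been treated in more general forms than the test used there, for example by Chen and Fang [4], but a parameter can be identified with a deficient Jacobian [18].

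The closest work on global identification is by Bravo, Escanciano and Otsu [3]. They test whether unconditional moments retain the identification of a CMR, using the Hausdorff distance between a set estimator and a consistent point estimator, and obtain a $\chi^2$ limit. Wright [21] uses the size of a robust confidence set as a diagnostic. Forneron [8] builds a quasi-Jacobian that becomes singular when global or first-order local identification fails. The set $\hat S_j$ is the level-set estimator of Chernozhukov, Hong and Tamer [5], whose rates assume a polynomial minorant of the criterion. The use of such sets is therefore not new. What we add is an exact description of when identification of arbitrary order can be told apart from its failure.

The topological approach to consistent testing is that of Dembo and Peres [6]. See Boeken et al. [23] for recent characterizations and Sutherland [19] for a recent Baire category argument. Our category step and the closed sets in the proof of Theorem 3 follow this approach.

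Real-analytic geometry is an established tool for singular statistical models [20] and for network identification [10]. We use the Łojasiewicz inequality of Bierstone and Milman [2]. Fourier representations by sigmoids go back to Irie and Miyake [13], and Fu and Wang [9] use a centred deconvolution formula like (7) below. Our lower bound needs an exact representation on an interval with a prescribed growth of all moments, which is Lemma 5. The density argument in Lemma 6 is that of Leshno et al. [14]. For recent work on kernel estimation and specification testing under CMRs, see [15].

## 6 Applications

### 6.1 A simple polynomial IV regression

Let $\Theta=[-\frac12,\frac12]$, let $\tilde X=Z$ be uniform on $\{0,1\}$, and let
$$f(x;\theta)=(1-x)\theta+x\theta^2.$$
Under $P_t$, $t\in\Theta$, the outcome $Y\in\{-1,1\}$ has conditional mean $f(Z;t)$. Take Euclidean $d$ and the candidates (3). The space $\mathcal H_2$ is always identifiable, and $E_1=1<E_2$. Moreover,
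$$R_1(\theta)=\tfrac14(\theta^2-t^2)^2,\qquad F_1(\theta)=\theta^2.$$
Thus $\mathcal H_1$ is the LIIS exactly when $t=0$, which is exactly when its rank condition fails. By Theorem 4(a), our procedure is strongly consistent at every $t$.

**Proposition 1.** *(a) Under $P_{1/4}$, the ITC–KEIC procedure, with both criteria evaluated at a minimizer of the empirical risk, returns the non-identifiable space $\mathcal H_1$ with probability tending to one.*

*(b) A selector whose error under $P_0$ is at most $e^{-cn}$ for large $n$ is inconsistent under $P_t$ whenever $0<t^2<c$.*

### 6.2 Sigmoid networks

A *network* is a feed-forward network of fixed architecture, with at least one hidden layer and an affine output. Its weights and biases range over a compact box, so some may be frozen. The smallest case we need is the single neuron
$$f(x;\theta)=\sigma(\theta x_1+x_2),\qquad x\in\mathbb R^2,\quad\theta\in[-1,1].\tag{4}$$
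We say that the input has *$W$-moments* if $\mathbb E|\tilde X|^r\le Ch^rW_r$ for all $r$ and some $C,h$.

**Theorem 5 (Tail boundary).** *Let $\sigma(t)=1/(1+e^{-t})$ and let $W$ be a weight.*

*(a) If (1) holds, the default procedure is strongly consistent for every network, every analytic $d$ and every law with $W$-moments that satisfies Assumptions 1 and 2.*

*(b) If (1) fails, the neuron (4) has a hard family whose members all have $W$-moments.*

The weights $w_r=\log^\gamma(e+r)$ give the threshold $\gamma\le1$ in the abstract. The weight $w_r=\sqrt r$ gives a hard family with sub-Gaussian inputs.

### 6.3 Other activations

Call a continuous $\sigma$ *piecewise analytic* if finitely many points divide $\mathbb R$ into closed intervals, on each of which $\sigma$ agrees with a function analytic near that interval. Examples are ReLU, leaky ReLU, ELU, softsign, tanh, softplus and GELU. The last three are analytic.

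**Theorem 6 (Activation boundary).** *Let $\sigma$ be piecewise analytic.*

*(a) If $\sigma$ is analytic on $\mathbb R$, the default procedure is strongly consistent for every network, every analytic $d$ and every law with bounded input that satisfies Assumptions 1 and 2.*

*(b) Otherwise, the neuron (4) has a hard family whose inputs lie in one compact set.*

## 7 Conclusions

The LIIS can be selected consistently without a rank condition. Within each of three scales, namely smoothness classes, input tails for sigmoid networks, and piecewise analytic activations, one procedure works up to the point beyond which no general guarantee is possible.

The results are statistical. Evaluating the GIC is in general a nonconvex global optimization problem, and we report no simulations. Selection consistency is pointwise in $P$, although Theorem 1(b) is uniform. The network lower bounds use two input coordinates and one free weight, and do not claim that every architecture is hard.

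## Appendix A: Derivation of the main tools

### A.1 Uniform deviations

We use Hoeffding's inequality in Hilbert space [17, Theorem 3.5]. Independent centred vectors with $\|v_i\|\le c_i$ satisfy
$$\Pr\Big(\Big\|\sum_iv_i\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).\tag{5}$$

**Lemma 1.** *Let $\Delta_{n,j}=\sup_\Theta\|\hat m_j-m_j\|$. Under Assumption 1:*

1. *$\mathbb E\Delta_{n,j}^2\le C_\Theta^2b_j^2/n$.*
2. *Almost surely, $\Delta_{n,j}\le n^{-1/2}\log n$ for all large $n$.*
3. *If $L(X)\sqrt{k_j(Z,Z)}\le B$, then $\Pr(\Delta_{n,j}>C_\Theta B/\sqrt n+t)\le e^{-nt^2/(2B^2)}$ for $t>0$.*

*Proof.* Let $V(\theta)=\sum_ie_i\varphi_\theta(x_i)k_j(z_i,\cdot)$, with independent random signs $e_i$. By symmetrization,
$$\mathbb E(n\Delta_{n,j})^2\le4\,\mathbb E\sup_\theta\|V(\theta)\|^2.$$
Condition on the data and put $s^2=\sum_iL(x_i)^2k_j(z_i,z_i)$. By (5), the maximum norm of $N$ increments $V(\theta)-V(\theta')$ with $|\theta-\theta'|\le\delta$ has $L^2$ norm at most $Cs\delta\sqrt{\log2N}$. A single value $\|V(\theta)\|$ has $L^2$ norm at most $s$.

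Chain along $2^{-l}$-nets of $\Theta$, which have $O(2^{ql})$ points. This bounds the conditional $L^2$ norm of the supremum by a constant times $s\sum_{l\ge0}2^{-l}\sqrt{l+1}$. Since $\mathbb Es^2=nb_j^2$, part 1 follows.

The sequence $n\Delta_{n,j}$ is a nonnegative submartingale. Doob's inequality and part 1 give
$$\Pr\Big(\max_{n\le2^{l+1}}n\Delta_{n,j}>2^{l/2}\,l\log2\Big)=O(l^{-2}).$$
Borel–Cantelli gives part 2. Part 3 is the bounded differences inequality, since changing one observation changes $\Delta_{n,j}$ by at most $2B/n$. ∎

### A.2 Two cited results on smooth functions

Let $\mathcal C_W$ be the class of smooth functions that satisfy a bound $|\partial^\alpha G|\le Ch^{|\alpha|}|\alpha|!\,W_{|\alpha|}$ on each compact subset of their domain. It contains the analytic functions and is closed under sums, products and composition [2, Section 2 and Theorem 4.7].

**Lemma 2 (Łojasiewicz inequality [2, Theorem 6.2.I]).** *Let $W$ be quasianalytic, and let $G,H\in\mathcal C_W(\mathbb R^p)$ satisfy $\{G=0\}\subset\{H=0\}$. For each compact $K$ there are $c,\lambda>0$ with $|G|\ge c|H|^\lambda$ on $K$.*

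The cited theorem is applied to the union of the shifted classes of $\mathcal C_W$, which satisfies its axioms by [2, Section 4]. So closure of $\mathcal C_W$ under differentiation is not required. The quasianalyticity condition there is $\sum1/(rw_r)=\infty$. It follows from (1) by $r!\le r^r$ and Carleman's inequality, $\sum(r!W_r)^{-1/r}\le e\sum1/(rw_r)$.

**Lemma 3 (Bump functions [12, Theorem 1.3.5]).** *Let $s_0\ge s_1\ge\cdots>0$ have finite sum $s$. There is a smooth $\beta\ge0$ supported in $[0,s]$ with $\int\beta=1$ and $|\beta^{(r)}|\le2^r/(s_0\cdots s_r)$ for all $r$.*

### A.3 Construction of hard families

For the neuron (4) and a signed measure $\nu$ on $\mathbb R^2$, write
$$T\nu(\theta)=\int[f(x;\theta)-f(x;0)]\,d\nu(x),\qquad\theta\in[-1,1].$$
Call a sequence of functions $g_i\ge0$ *admissible* if each $g_i$ vanishes near $0$ and, for every $\theta\in[-1,1]\setminus\{0\}$, we have $g_i(\theta)>0$ for infinitely many $i$.

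Given nonzero continuous nonnegative bumps with arbitrarily short supports, one can form an admissible sequence from their translates. For each $\theta\ne0$, choose a translate that is positive at $\theta$ and supported in $(-2,2)\setminus\{0\}$. Countably many of their positivity sets cover $[-1,1]\setminus\{0\}$. List each of the corresponding translates infinitely often.

**Lemma 4.** *Suppose $\theta\mapsto f(x^*;\theta)$ is $C^1$ with nonvanishing derivative on $[-1,1]$ for some $x^*$. Suppose $|\nu_i|(\mathbb R^2)\le1$ and $(T\nu_i)_{i\ge1}$ is admissible. Put*
$$\bar\nu=\delta_0+\delta_{x^*}+\sum_i2^{-i}|\nu_i|.$$
*Assume either that $\sigma$ is bounded and Lipschitz and $\bar\nu$ has a finite second moment, or that $\sigma$ is locally Lipschitz and $\bar\nu$ has compact support. Then there is a hard family in which every law of $\tilde X$ is bounded above by $\bar\nu$.*

*Proof.* For $a\in\{0,1\}^{\mathbb N}$, let $Q_a^\pm$ be the measure $\sum_i2^{-i}a_i\nu_i^\pm$, completed to a probability measure by an atom at the origin. Define $P_a$ as follows.

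- $Z$ is uniform on $\{-1,0,1\}$.
- Given $Z=\pm1$, the input has law $Q_a^\pm$. Given $Z=0$, it equals $x^*$.
- $Y=f(\tilde X;0)+e$, with an independent random sign $e$.

The map $a\mapsto P_a$ is continuous from the product topology to total variation. Assumption 1 holds in both cases of the lemma.

The CMR holds at $\theta=0$, and $|\mathbb E[\varphi_\theta\mid Z=0]|\ge c|\theta|$. Hence $0$ is its only solution. The Gaussian Gram matrix on three points is positive definite, so $R_2(\theta)\ge c'\theta^2$ and $E_2>1=E_1$. The LIIS is therefore $\mathcal H_1$ if that space is identifiable, and $\mathcal H_2$ otherwise.

Since $f(0;\theta)$ does not depend on $\theta$,
$$R_1(\theta)=\frac19\Big(\sum_i2^{-i}a_i\,T\nu_i(\theta)\Big)^2.$$
If $a$ has finitely many ones, $R_1$ vanishes on an interval. If $a$ has finitely many zeros, $R_1$ vanishes only at $0$. So each of the two possible answers is correct on a dense set of $a$.

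Fix a selector, and let $p_n(a)$ be its probability of choosing $\mathcal H_1$ under $P_a$. Each $p_n$ is continuous. Suppose the upper limit of the error probability is below $1/2$ at every $a$. Then the closed sets
$$\bigcap_{n\ge N}\{p_n\ge\tfrac12+\tfrac1N\},\qquad\bigcap_{n\ge N}\{p_n\le\tfrac12-\tfrac1N\},\qquad N\ge1,$$
cover $\{0,1\}^{\mathbb N}$, and the LIIS is constant on each of them. By Baire's theorem one of them has nonempty interior. This contradicts the density of both answers. ∎

### A.4 Exact representation by light-tailed sigmoid mixtures

**Lemma 5.** *Let $\sigma$ be the logistic function, and let $W$ be a weight that is not quasianalytic. There are $h<\infty$ and signed measures $\nu_i$ such that $(T\nu_i)$ is admissible and*
$$\int|x|^p\,d|\nu_i|\le h^pW_p\quad\text{for all }i\ge1\text{ and all integers }p\ge0.$$

*Proof.* **Step 1: a function space.** Put $\eta=e^{-\pi}$, $N_0=N_1=N_2=1$ and $N_{r+3}=r!\,W_r$ for $r\ge0$. The successive ratios of $N$ are $1,1,1,w_1,2w_2,\dots$. They are nondecreasing, so $N_aN_b\le N_{a+b}$. Also $r!\le6\cdot2^rN_r$. Since $W_r^{1/r}\le w_r$ and (1) fails, $\sum_rN_{r-1}/N_r<\infty$.

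Let $\mathcal B$ be the space of real smooth functions supported in $[-2,2]$ with
$$\|g\|:=\sup_r\frac{\|g^{(r)}\|_\infty}{\eta^rN_r}<\infty.$$

Apply Lemma 3 with $s_0=\delta$ and $s_r=\min\{\delta,4N_{r-1}/(\eta N_r)\}$. The sum of the $s_r$ tends to $0$ with $\delta$, and the minimum equals its second entry for all large $r$. We obtain bumps of arbitrarily short support with $|\beta^{(r)}|\le C_\delta(\eta/2)^rN_r$. Hence $\mathcal B$ contains an admissible sequence.

Convolving such a bump, supported in $[-\frac12,\frac12]$, with the indicator of $[-\frac32,\frac32]$ gives a cutoff $\chi$. It equals $1$ on $[-1,1]$, is supported in $[-2,2]$, and satisfies $|\chi^{(r)}|\le C_\chi(\eta/2)^rN_r$.

**Step 2: a slope for each frequency.** The numbers $\mu_r=rw_r\ge1$ increase to infinity. Define
$$A(\xi)=1\ \text{ if }|\xi|<\mu_1,\qquad A(\xi)=|\xi|/r\ \text{ if }\mu_r\le|\xi|<\mu_{r+1}.$$
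On the $r$th band, $1\le w_r\le A\le2w_{r+1}$. It follows that $W_rA^{p-r}\le2^pW_p$ there for every $p\ge0$. For $p\ge r$, this uses $W_rw_{r+1}^{p-r}\le W_p$. For $p<r$, it uses $W_r\le W_pw_r^{r-p}$.

The Fourier transform of the logistic density is
$$\kappa(\xi)=\int\sigma'(t)e^{-i\xi t}\,dt=\frac{\pi\xi}{\sinh\pi\xi}\ge e^{-\pi|\xi|}.$$
For $g\in\mathcal B$, put
$$\hat g(\xi)=\frac1{2\pi}\int g(\theta)e^{-i\xi\theta}\,d\theta,\qquad \Gamma(\xi)=\frac{i\xi\,\hat g(\xi)}{\kappa(\xi/A(\xi))}.$$
Integrating by parts $r+3$ times gives, on the $r$th band,
$$|\Gamma(\xi)|\le|\xi|\,e^{\pi r}\,\|g\|\,\eta^{r+3}r!\,W_r\,|\xi|^{-r-3}\le\|g\|\,\xi^{-2}\,W_rA(\xi)^{-r}.$$
For $|\xi|<\mu_1$ we have $|\Gamma(\xi)|\le\mu_1e^{\pi\mu_1}\|g\|$. Thus there is $C_0$, depending only on $W$, with
$$\int|\Gamma(\xi)|A(\xi)^p\,d\xi\le C_0\,2^pW_p\,\|g\|\qquad(p\ge0).\tag{6}$$

**Step 3: a representation on the line.** Let
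$$\psi_{A,u}(\theta)=\sigma(A(\theta-u))-\sigma(-Au).$$
This is $f(x;\theta)-f(x;0)$ at $x=(A,-Au)$, and $\int|\psi_{A,u}(\theta)|\,du=|\theta|$. Integrate the identity
$$\int A\sigma'(A(t-u))e^{i\xi u}\,du=\kappa(\xi/A)e^{i\xi t}$$
over $t$ from $0$ to $\theta$. This gives
$$e^{i\xi\theta}-1=\frac{i\xi}{\kappa(\xi/A)}\int\psi_{A,u}(\theta)e^{i\xi u}\,du.$$
By Fourier inversion and (6), we have the absolutely convergent representation
$$g(\theta)-g(0)=\iint\psi_{A(\xi),u}(\theta)\,\operatorname{Re}[\Gamma(\xi)e^{i\xi u}]\,du\,d\xi.\tag{7}$$

**Step 4: truncation.** Fix $u_0>4+8/\eta$. The part of (7) with $|u|\le u_0$ equals $T\nu[g]$, where $\nu[g]$ is the image of the signed measure $\operatorname{Re}[\Gamma(\xi)e^{i\xi u}]\mathbf 1_{|u|\le u_0}\,du\,d\xi$ under $(\xi,u)\mapsto(A(\xi),-A(\xi)u)$. By (6),
$$\int|x|^p\,d|\nu[g]|\le2u_0C_0\,h^pW_p\,\|g\|,\qquad h=2(1+u_0).\tag{8}$$

Let $\rho$ be the part of (7) with $|u|>u_0$, so that $\rho(0)=0$. For complex $t$ with $\operatorname{Re}t\le-1$ we have $|\sigma(t)|\le2e^{\operatorname{Re}t}$. Also $\sigma(t)=1-\sigma(-t)$. Hence, for $|u|>u_0$ and $A\ge1$, the function $\psi_{A,u}$ is holomorphic on the disc $|\theta|<u_0/2$ and bounded there by $4e^{-|u|/2}$. So $\rho$ is holomorphic on that disc, with
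$$|\rho|\le16C_0e^{-u_0/2}\|g\|.$$
Cauchy's estimate on discs of radius $4/\eta$ gives, on $[-2,2]$,
$$|\rho^{(r)}|\le96C_0e^{-u_0/2}\|g\|\,(\eta/2)^rN_r.$$
By Leibniz's rule and $N_aN_b\le N_{a+b}$, we get $\chi\rho\in\mathcal B$ and
$$\|\chi\rho\|\le96C_0C_\chi e^{-u_0/2}\|g\|.$$
Choose $u_0$, independently of $g$, so that the right side is at most $\|g\|/2$.

**Step 5: iteration.** Write $Jg=\chi\rho$. We have shown that
$$g-g(0)=T\nu[g]+Jg\ \text{ on }[-1,1],\qquad(Jg)(0)=0,\qquad\|Jg\|\le\tfrac12\|g\|.$$
By (8), the series $\nu=\sum_{l\ge0}\nu[J^lg]$ converges in total variation. It satisfies $T\nu=g-g(0)$ on $[-1,1]$ and $\int|x|^p\,d|\nu|\le4u_0C_0h^pW_p\|g\|$. Apply this to each member of the admissible sequence from Step 1, and divide each measure by $4u_0C_0\|g_i\|$. ∎

### A.5 Exact representation by a non-analytic activation

**Lemma 6.** *Let $\sigma$ be piecewise analytic but not analytic. There is a compact $K\subset\mathbb R^2$ such that every $g\in C^\infty[-1,1]$ equals $\int f(x;\cdot)\,d\nu(x)$ for some finite signed measure $\nu$ on $K$.*

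*Proof.* At some breakpoint $t_0$ there is a least $\ell\ge1$ with
$$\tau:=\sigma^{(\ell)}(t_0+)-\sigma^{(\ell)}(t_0-)\ne0.$$
Take $b>0$ so small that $[t_0-2b,t_0+2b]$ contains no other breakpoint. For $v\in C[-1,1]$, put
$$Gv(\theta)=\int_{-1}^1\sigma(t_0+b(\theta-u))\,v(u)\,du.$$
Splitting the integral at $u=\theta$ shows that $G$ maps $C[-1,1]$ boundedly into $V=C^{\ell+1}[-1,1]$, and that
$$\partial^{\ell+1}Gv(\theta)=b^\ell\tau\,v(\theta)+b^{\ell+1}\int_{-1}^1\sigma^{(\ell+1)}(t_0+b(\theta-u))\,v(u)\,du.$$
Here $\sigma^{(\ell+1)}$ is the piecewise derivative, which is bounded near $t_0$. For small $b$, a Neumann series shows that $\partial^{\ell+1}G$ is invertible on $C[-1,1]$. Then
$$\Pi=I-G(\partial^{\ell+1}G)^{-1}\partial^{\ell+1}$$
is a bounded projection of $V$ onto the polynomials of degree at most $\ell$. Its kernel lies in the range of $G$.

Let $V_0$ be the span of the functions $\theta\mapsto(\sigma*\beta)(a\theta+t)$, with $\beta\in C_c^\infty$ and $a,t\in\mathbb R$. Each of them is a compactly supported signed mixture of the $f(x;\cdot)$. Differentiating $r$ times in $a$ at $a=0$ shows that the closure of $V_0$ in $V$ contains $\theta^r(\sigma*\beta)^{(r)}(t)$. Since $\sigma$ is not a polynomial, the coefficient is nonzero for some $\beta$ and $t$.

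Thus $\Pi V_0$ is dense in the finite-dimensional space $\Pi V$, and so equals it. Fix $v_0,\dots,v_\ell\in V_0$ whose projections form a basis of $\Pi V$. Every $g\in V$ is then a linear combination of the $v_i$ plus an element of the range of $G$. All these mixtures are supported in one compact set. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

On the event $\Omega_n=\{\max_j\Delta_{n,j}\le\epsilon_n\}$, the triangle inequality gives
$$S_j(0)\subset\hat S_j\subset S_j(2\epsilon_n)\quad\text{for all }j.\tag{9}$$
On $\Omega_n$, and for $n$ above a nonrandom threshold, the following hold.

- If $S_j(0)=\emptyset$, then $\min R_j>4\epsilon_n^2$ by compactness. So $\hat S_j=\emptyset$ and $\mathcal H_j$ is rejected.
- If $D_j(0)>0$, then $\operatorname{diam}_d\hat S_j\ge D_j(0)>\omega(2\epsilon_n)$. So $\mathcal H_j$ is rejected.
- If $\mathcal H_j$ is $\omega$-identifiable, then $\hat S_j\ne\emptyset$ and $\operatorname{diam}_d\hat S_j\le D_j(2\epsilon_n)\le\omega(2\epsilon_n)$. So $\mathcal H_j$ is accepted.

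By Lemma 1(2), almost surely $\Omega_n$ holds for all large $n$. This proves (a).

For (b), a solution $\theta_0$ of the CMR lies in $S_j(0)$, and hence in $\hat S_j$ on $\Omega_n$. A minimizer of $\hat R_j$ then also lies in $\hat S_j$. Acceptance bounds their distance by $\omega(2\epsilon_n)$. Lemma 1(1) and Markov's inequality bound $\Pr(\Omega_n^c)$. ∎

### B.2 Proof of Theorem 2

Let $\hat\Sigma_j$ be the empirical version of $\Sigma_j$, so that $\hat E_j=\operatorname{Tr}\hat\Sigma_j/\|\hat\Sigma_j\|_{\rm HS}$. The strong law, in $\mathbb R$ and in the Hilbert–Schmidt space, gives $\hat E_j\to E_j$ almost surely. Eventually, therefore, every LIIS has smaller $\hat E_j$ than every identifiable space that is not an LIIS. By Theorem 1(a), the accepted set eventually contains an LIIS and only identifiable spaces. This proves strong consistency.

In the bounded case, Lemma 1(3) gives $\Pr(\Omega_n^c)\le Me^{-n\epsilon_n^2/(8B^2)}$ for large $n$. Applying (5) to $\hat\Sigma_j$ and its trace shows that the required ordering of the $\hat E_j$ fails with probability at most $Ce^{-cn}$. Since $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, the sum of the two bounds is eventually at most $e^{-n\epsilon_n^2/(9B^2)}$. ∎

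### B.3 Proof of Theorem 3

Theorem 2 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. We prove $1\Rightarrow2$.

The map $P\mapsto b_j^2(P)$ is a supremum of expectations of bounded functions, so it is lower semicontinuous in total variation. We may therefore write $\mathcal P$ as a countable union of compact sets $\mathcal K$, on each of which all $b_j$ are bounded. By Cauchy–Schwarz,
$$\sup_\theta\|m_{j,P}(\theta)-m_{j,Q}(\theta)\|^2\le\|P-Q\|_1\big(b_j^2(P)+b_j^2(Q)\big).$$
Hence $(P,\theta)\mapsto m_{j,P}(\theta)$ is continuous on $\mathcal K\times\Theta$.

Let $\hat\jmath_n$ be a consistent selector. The sets
$$\{P\in\mathcal K:\Pr\nolimits_P(\hat\jmath_n=j)\ge2/3\text{ for all }n\ge N\},$$
indexed by $(\mathcal K,j,N)$, are compact and cover $\mathcal P$. On such a set the LIIS is $\mathcal H_j$. Enumerate the nonempty ones as $\mathcal F_l$, $l\ge1$, with indices $j(l)$, and put
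$$\delta_l(t)=\sup_{P\in\mathcal F_l}D_{j(l),P}(t).$$

We claim that $\delta_l(0+)=0$. Otherwise there are $P_i\in\mathcal F_l$ and points $\theta_i,\theta_i'$ at distance bounded away from zero, whose risks $R_{j(l)}$ under $P_i$ tend to zero. A convergent subsequence yields a law in $\mathcal F_l$ with two roots at positive distance. This contradicts identifiability.

Each $\delta_l$ is nondecreasing and bounded by $\operatorname{diam}_d\Theta$. By dominated convergence,
$$\omega(t)=\Big(t+\sum_l2^{-l}\delta_l(t)\Big)^{1/2}$$
is a gauge. For each $l$, we have $\delta_l(t)\le2^l\omega(t)^2\le\omega(t)$ for all small $t$. ∎

### B.4 Proof of Theorem 4

**(a)** Every positive power of $t$ is $o(\omega_0(t))$ as $t\downarrow0$. By Theorem 2, it suffices to show that $D_j(t)=O(t^a)$ for some LIIS and some $a>0$.

In the full-rank case, $\|m_j(\theta)\|\ge c|\theta-\theta_0|$ near the root $\theta_0$. By compactness and uniqueness of the root, this holds on all of $\Theta$ with a smaller $c$. So $D_j(t)=O(t)$.

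In the quasianalytic case, let $\mathcal H_j$ be any identifiable candidate. Condition (2) permits differentiation under the expectation and gives $\|\partial^\alpha m_j\|\le Ch^{|\alpha|}|\alpha|!\,W_{|\alpha|}$ on $U$. Since $a!\,W_a\,b!\,W_b\le(a+b)!\,W_{a+b}$, Leibniz's rule gives
$$|\partial^\alpha R_j|\le C^2(2h)^{|\alpha|}|\alpha|!\,W_{|\alpha|}.$$
Thus $R_j\in\mathcal C_W(U)$.

To exclude roots outside $\Theta$, parametrize the box by an analytic surjection $\vartheta:\mathbb R^q\to\Theta$ of the form $\vartheta(u)_i=a_i+a_i'\sin u_i$. The functions
$$G(u,v)=R_j(\vartheta(u))+R_j(\vartheta(v)),\qquad H(u,v)=d(\vartheta(u),\vartheta(v))^2$$
belong to $\mathcal C_W(\mathbb R^{2q})$. Identifiability gives $\{G=0\}\subset\{H=0\}$. Lemma 2 on $[-\pi,\pi]^{2q}$ yields
$$R_j(\theta)+R_j(\theta')\ge c\,d(\theta,\theta')^{2\lambda}\qquad(\theta,\theta'\in\Theta).$$
Hence $D_j(t)\le(2t^2/c)^{1/(2\lambda)}$.

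**(b)** Take the logistic neuron (4). Lemmas 5 and 4, with $x^*=(1,0)$, give a hard family whose members have $W$-moments. On the strip $|\operatorname{Im}t|\le\pi/2$ we have $\operatorname{Re}e^{-t}\ge0$, so $\sigma$ is holomorphic there with $|\sigma|\le1$. Cauchy's estimate gives $|\partial_\theta^rf(x;\theta)|\le r!\,|x_1|^r$. The outcome and both kernels are bounded on this family, so (2) holds with the weight $W$. ∎

### B.5 Proof of Proposition 1

**(a)** Here $\hat R_1(\theta)=(\overline{ZY}-\bar Z\theta^2)^2$, where bars denote sample means. With probability tending to one its minimum is $0$, and its minimizers satisfy $\hat\theta^2\to1/16$ in probability.

In one dimension the ITC is $n\hat F^2/\hat\Lambda$, where $\hat F$ and $\hat\Lambda$ are the empirical mean and variance of $4\hat\theta^2z_iz_l$ over pairs. On either part of the split sample they converge to $1/16$ and $3/256$. So the ITC diverges and $\mathcal H_1$ is accepted.

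The KEIC is $n\min\hat R_j+\hat E_j\log n$. With probability tending to one it equals $\log n$ for $j=1$ and exceeds $\log n$ for $j=2$. Thus $\mathcal H_1$ is selected.

**(b)** We have $dP_t/dP_0=1+Yf(Z;t)$. Its second moment under $P_0$ is $1+(t^2+t^4)/2\le e^{t^2}$. By Cauchy–Schwarz, the probability of selecting $\mathcal H_2$ under $P_t$ is at most $e^{n(t^2-c)/2}$ for large $n$. This tends to $0$, although $\mathcal H_2$ is the LIIS. ∎

### B.6 Proof of Theorem 5

**(a)** On the strip $|\operatorname{Im}t|\le\pi/2$ we have $|\sigma|\le1$ and $|\sigma'(t)|=|\sigma(t)\sigma(-t)|\le1$. Hence $|\operatorname{Im}\sigma(t)|\le|\operatorname{Im}t|$ there.

Let $U\supset\Theta$ be a bounded open box. Perturb each coordinate of $\theta\in U$ by a complex number of modulus at most $\delta/(1+|x|)$. The first-layer pre-activations then have imaginary parts $O(\delta)$, uniformly in $x$ and $\theta$. The same holds in later layers by induction, because weights and unit outputs are bounded and have imaginary parts $O(\delta)$. For small $\delta$, the network is therefore holomorphic and uniformly bounded on this polydisc. Cauchy's estimate gives
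$$\sup_{\theta\in U}|\partial_\theta^\alpha f(x;\theta)|\le C\,|\alpha|!\,\big((1+|x|)/\delta\big)^{|\alpha|}.$$

By Cauchy–Schwarz and Assumption 1, condition (2) holds with the weight $W_r'=\sqrt{W_{2r}}$. The terms of (1) are nonincreasing, so its subseries over even indices diverges. Thus $W'$ is quasianalytic, and Theorem 4(a) applies.

**(b)** This is the family obtained from Lemmas 5 and 4 in B.4(b). ∎

### B.7 Proof of Theorem 6

**(a)** The network is jointly real-analytic in $(x,\theta)$. On compact sets it therefore satisfies $|\partial_\theta^\alpha f|\le Ch^{|\alpha|}|\alpha|!$. Together with Assumption 1, this gives (2) with $W\equiv1$. Theorem 4(a) applies.

**(b)** Take an admissible sequence of smooth bumps $g_i$. Lemma 6 represents each of them by a finite signed measure $\nu_i$ on one compact set. Since $g_i(0)=0$, we have $T\nu_i=g_i$. Rescale so that $|\nu_i|(\mathbb R^2)\le1$.

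The activation is locally Lipschitz. As it is piecewise analytic and nonconstant, it is $C^1$ with nonvanishing derivative on some interval $[t-b,t+b]$ with $b>0$. Lemma 4 with $x^*=(b,t)$ gives the required hard family. ∎
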